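\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Coverage of bootstrap conformal intervals in survival analysis: a coupling approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{qin} constructed conformal predictive intervals for right-censored data by re-sampling from a Kaplan--Meier weighted distribution. Their main theorem says that the coverage tends to the nominal level even if the working regression model is wrong. We give a short proof that uses no limit theorem for the Kaplan--Meier estimator. A draw from the weighted distribution can be made by picking a subject at random and replacing each censored subject by one followed for longer. In an independent sample, such a replacement leaves the joint law of the failure time and covariates exactly unchanged. Two draws therefore behave like two new uncensored subjects, and coverage follows from Chebyshev's inequality. The proof allows ties and unbounded weights, needs no smoothness or convergence rates, and also gives coverage conditional on the training data. We extend it to covariate-dependent censoring, limited follow-up and remaining survival times.
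\end{abstract}

\section{Introduction}

A predictive interval for a patient's survival time should keep its coverage when the regression model behind it is only an approximation. \citet{qin} proposed such an interval for general right-censored data. They draw observed failures with inverse probability of censoring weights, score the draws with a working model refitted to a bootstrap sample, and invert the original fit between two quantiles of the scores. Their Theorem 2 states that the resulting interval has asymptotic coverage $1-\alpha$.

Two features make this theorem less immediate than its counterpart for uncensored data. The weights depend on the whole sample and can be unbounded in the right tail. In addition, the same subjects are used to fit the model and to calibrate it. We deal with both by studying the draws rather than their weights. Any fixed number of draws converges in total variation to an independent sample from the uncensored population (Theorem~\ref{th:draws}), and the case of two draws gives the coverage theorem (Theorem~\ref{th:cover}). The two proofs involve no martingales, product integrals or empirical processes, and they never require the estimated censoring distribution to converge.

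The arXiv version of \citet{qin} refers to conditions (C.4)--(C.9) in an appendix that it does not include. We have not seen that appendix, so we cannot compare hypotheses or proofs line by line. We prove their conclusion, for their algorithm, under four explicit conditions: independent censoring, sufficient follow-up, convergence of the fitted models to some limit, and no atom of the limiting score at the relevant quantiles. We also verify the last two for the three working models that they use.

We first review the earlier work on which the argument builds. We then describe the interval and the coupling, state the results and give some extensions. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Conformal predictive intervals}

Conformal prediction \citep{vovk} rests on the fact that the rank of a new score among exchangeable, untied scores is uniform. \citet{cwz} take a fitted conditional distribution function as the score. For uncensored data they obtain asymptotic validity when the fit converges to a nonrandom limit, which need not be the truth. Our condition on the working model is of the same kind. To pass from two draws to the empirical distribution of all the draws, we use the second-moment device that \citet{hoeffding} applied to permutation distributions.

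\subsection{Conformal inference for censored outcomes}

\citet{candes} gave lower predictive bounds when every censoring time is observed. For general right censoring, the arguments that we know for weighted intervals pass through convergence of the estimated weights or of the weighted distribution. For example, \citet{sesia} impose conditions on the estimated weights. The closest treatment is that of \citet{crs}, who adapt the interval of \citet{qin} to longitudinal covariates. They first establish consistency of the weighted distribution, and then transfer it to the scores under uniform convergence of the refitted survival function. With Kaplan--Meier weights and an unrestricted tail, the standard source for such consistency is the strong law of \citet{stutewang} and its extension to covariates by \citet{stute}. Our proof does without this step.

\subsection{Redistribution to the right}

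\citet{efron} computed the Kaplan--Meier estimator by sharing the mass of each censored subject equally among those followed for longer. For the connection with inverse weighting, see \citet{malani}, \citet{satten} and, in the presence of ties, \citet{sb}. Lemma~\ref{le:efron} below is this known identity, and we include its proof for completeness. Replacing a censored subject by a random member of the risk set is the risk set imputation of \citet{taylor}. The nearest precursor of Lemma~\ref{le:swap} is due to \citet{mauro}, who showed combinatorially, for continuous distributions, that the expected Kaplan--Meier integral of a nonnegative function is at most the true integral. What we add is to follow the \emph{unobserved} failure time through the replacements, which gives an exact identity in law and hence a coupling.

\section{Bootstrap conformal predictive intervals}\label{se:main}

Let $Z=(T,X)$ consist of a failure time $T\in[0,\infty)$ and a row vector of covariates, and let $F$ be its law. Let $C$ be the censoring time, with $G(t)=P(C\ge t)$. The training data are $n$ independent copies $(Y_i,\delta_i,X_i)$ of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The test pair $Z_{n+1}=(T_{n+1},X_{n+1})$ has law $F$ and is independent of the data and of all re-sampling.

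For each distinct observed censoring time $c$, let $d(c)$ be the number of subjects censored at $c$, and let $r(c)=\#\{j:Y_j>c\}$. The Kaplan--Meier estimate of $G$ and the weights are
\[
\widehat G(t)=\prod_{c<t}\frac{r(c)}{r(c)+d(c)},\qquad w_i=\frac{\delta_i}{n\widehat G(Y_i)}.
\]
This follows the usual convention that failures precede censorings at tied times. Let $\widetilde F$ put mass $w_i/\sum_jw_j$ on $(Y_i,X_i)$. If no failure is observed, let $\widetilde F$ be any fixed law. The interval of \citet{qin} is constructed as follows.

\begin{itemize}
\item[]{\bf Step 1.} Fit the working model to the data, giving a survival function $\widehat S(t\mid x)$. Fit it again to one bootstrap sample of size $n$, giving $\widehat S^*(t\mid x)$. For $z=(t,x)$, write these as $\widehat S(z)$ and $\widehat S^*(z)$.
\item[]{\bf Step 2.} Draw $Z^1,\dots,Z^B$ independently from $\widetilde F$, and set $U^b=\widehat S^*(Z^b)$.
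\item[]{\bf Step 3.} Let $L$ and $R$ be the order statistics of $U^1,\dots,U^B$ of ranks $[B\alpha/2]$ and $[B(1-\alpha/2)]$.
\item[]{\bf Step 4.} Report $\cC(x)=\{t:L\le\widehat S(t\mid x)\le R\}$.
\end{itemize}
Throughout, $\alpha\in(0,1)$ is fixed and $B=B_n\to\infty$ at any rate.

The proof rests on another way to carry out Step 2, which we call a \emph{relay}. Read down a list of subjects, the first of whom is the initial \emph{holder}, and apply one rule:
\begin{quote}
The next subject takes over if and only if the holder is censored and the next subject has a strictly larger observed time.
\end{quote}
Thus an uncensored holder is never replaced, and a censored holder has the largest observed time so far. On a list re-sampled from the data, the relay ends at the uncensored subject $i$ with probability $w_i$. On a list sampled from the population, the holder's pair $(T,X)$ has law $F$ at every stage, because a subject censored at $c$ and a subject followed beyond $c$ both have law $F(\cdot\mid T>c)$. Finally, a short list re-sampled from the data is a list from the population unless some subject is repeated.

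We use the following regularity conditions.
\begin{itemize}
\item[(A.1)] $C$ is independent of $(T,X)$.
\item[(A.2)] $G(T)>0$ almost surely.
\item[(A.3)] There is a nonrandom measurable function $S_0$ with the following property. For each $\epsilon>0$ there is a set $K$ with $F(K)\ge1-\epsilon$ such that, with probability tending to one, $|\widehat S-S_0|\le\epsilon$ and $|\widehat S^*-S_0|\le\epsilon$ on $K$.
\item[(A.4)] For $\gamma=\alpha/2$ and $\gamma=1-\alpha/2$, the distribution function $H$ of $S_0(Z)$ is continuous at each $\gamma$-quantile, that is, at each $u$ with $H(u-)\le\gamma\le H(u)$.
\end{itemize}

Condition (A.1) is the setting of Theorem 2 of \citet{qin}. Condition (A.2) says that every failure has some chance of being observed, with no lower bound on that chance. In (A.3), $S_0$ need not be the true survival function. The condition holds if both fits converge uniformly in probability to $S_0$. It also holds for any model $S(z;\theta)$ that is continuous in a Euclidean parameter, provided both estimates tend in probability to some $\theta_0$. Indeed, the sets
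\begin{equation}\label{eq:K}
K_\rho=\Big\{z:\sup_{|\theta-\theta_0|\le\rho}|S(z;\theta)-S(z;\theta_0)|\le\epsilon\Big\}
\end{equation}
increase to the whole space as $\rho\downarrow0$.

Neither (A.2) nor (A.4) can be omitted. To see this, take $\widehat S=\widehat S^*=e^{-t}$. If $C$ is a constant $\tau$ with $0<P(T\le\tau)<1-\alpha$, the interval lies in $[0,\tau]$ with probability tending to one, and it undercovers. If there is no censoring and $T$ takes two equally likely values, the coverage tends to one.

We first describe the law of the draws, averaged over the training data, and then the coverage. Let $\cF_n$ be the $\sigma$-field generated by the data and all the re-sampling.

\begin{theorem}\label{th:draws}
Under (A.1), for all positive integers $k,m,n$ and all $t\ge0$,
\begin{equation}\label{eq:tv}
\sup_A\big|P\{(Z^1,\dots,Z^k)\in A\}-F^{\otimes k}(A)\big|
\le k\{P(T>t)+P(Y<t)^m\}+\frac{(km)^2}{2n},
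\end{equation}
where $A$ ranges over Borel sets. If (A.2) also holds, the left side tends to zero as $n\to\infty$ for each fixed $k$.
\end{theorem}

\begin{theorem}\label{th:cover}
Under (A.1)--(A.4), $P\{T_{n+1}\in\cC(X_{n+1})\mid\cF_n\}\to1-\alpha$ in probability. In particular,
\[
P\{T_{n+1}\in\cC(X_{n+1})\}\longrightarrow1-\alpha.
\]
The same holds if either or both inequalities in Step 4 are made strict. It also holds for the one-sided interval $\{t:\widehat S(t\mid x)\le R\}$, when $R$ has rank $[B(1-\alpha)]$ and (A.4) is assumed for $\gamma=1-\alpha$.
\end{theorem}

The interval is often reported as $[\widehat S^{-1}(R\mid x),\widehat S^{-1}(L\mid x)]$. For a step function such as the Cox fit, this requires a choice of generalised inverse. With any choice, the reported interval lies between the strict and non-strict versions of $\cC(x)$, apart from its two endpoints. The endpoints do not affect coverage when $T$ given $X$ has no atoms.

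\section{Several extensions}

The results of this section are not used in the proofs of Theorems~\ref{th:draws} and~\ref{th:cover}.

\subsection{Misspecified working models}

\citet{qin} use log-normal, Weibull and Cox working models. For these, convergence of the original and bootstrap fits follows from concavity, whether or not the model is correct.

\begin{proposition}\label{pr:models}
Assume (A.1) and (A.2), and suppose that $T$ given $X$ has no atoms. Then (A.3) holds and $H$ is continuous in each of the following cases.
\begin{itemize}
\item[(a)] A log-normal or Weibull model is fitted by maximum likelihood, and the expected log-likelihood is finite and has a unique maximiser.
\item[(b)] A Cox model is fitted by partial likelihood and the Breslow estimator, $X$ is bounded, and the population criterion \eqref{eq:cox} has a unique maximiser.
\end{itemize}
\end{proposition}

\subsection{Censoring that depends on covariates}

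Let $G(t\mid x)=P(C\ge t\mid X=x)$, and replace $\widehat G(Y_i)$ in the weights by a positive estimate $\widehat G(Y_i\mid X_i)$. Since the estimator is now arbitrary, its accuracy has to be a hypothesis. We assume that
\begin{equation}\label{eq:weights}
\frac1n\sum_{i:\,\delta_i=1}\bigg|\frac1{\widehat G(Y_i\mid X_i)}-\frac1{G(Y_i\mid X_i)}\bigg|\to0\quad\text{in probability}.
\end{equation}
This holds, for instance, if $G(T\mid X)$ is bounded away from zero and $\widehat G$ is uniformly consistent at the observed failures. The next result corresponds to Theorem 3 of \citet{qin}.

\begin{theorem}\label{th:dep}
Suppose that $C$ and $T$ are independent given $X$, that $G(T\mid X)>0$ almost surely, and that \eqref{eq:weights}, (A.3) and (A.4) hold. Then the conclusions of Theorem~\ref{th:cover} hold.
\end{theorem}

\subsection{Limited follow-up and remaining survival time}

When censoring times are bounded and failure times are not, as in the simulations of \citet{qin}, condition (A.2) fails. The relay then shows that the interval is calibrated for failures in the observable range
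\[
\cT=\{t\ge0:P(Y\ge t)>0\}.
\]
The same argument covers their interval for a patient who has survived to time $c_L$. That interval keeps only the draws with $t>c_L$, and divides each fitted survival function by its value at $c_L$.

\begin{theorem}\label{th:limited}
Assume (A.1). Let $J=\cT$ for the interval of Section~\ref{se:main}, and $J=\cT\cap(c_L,\infty)$ for the remaining-time interval. Suppose that $P(T\in J)>0$, and that the scores used satisfy (A.3) and (A.4) with $F(\cdot\mid T\in J)$ in place of $F$. Then
\[
P\{T_{n+1}\in\cC(X_{n+1})\mid T_{n+1}\in J\}\longrightarrow1-\alpha.
\]
\end{theorem}

\section{Concluding remarks}

Theorem~\ref{th:draws} explains in what sense the re-sampling method is conformal: finitely many draws and the test pair are asymptotically exchangeable. If $H$ is continuous and $B$ is held fixed, the first paragraph of the proof of Theorem~\ref{th:cover}, applied to all $B$ draws, shows that the rank of the test score is asymptotically uniform. The interval based on ranks $j_1<j_2$ then has limiting coverage $(j_2-j_1)/(B+1)$.

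Consistency of the weighted distribution comes out as a by-product. Two draws are independent given the data, so for every Borel set $A$,
\[
E\{\widetilde F(A)-F(A)\}^2=E\big[\{I(Z^1\in A)-F(A)\}\{I(Z^2\in A)-F(A)\}\big]\to0.
\]
Theorem 1 of \citet{qin} also asserts asymptotic normality of $\widetilde F$. We do not reprove that statement, and coverage does not depend on it.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:draws}}

A \emph{re-sampled list} is an infinite sequence of training subjects chosen uniformly with replacement. Its holder changes at most $n-1$ times, so there is a final holder. A \emph{population list} is a sequence of independent subjects from the population. For either kind of list, $W_m$ denotes the pair $(T,X)$ of the holder after $m$ entries, whether or not this $T$ is observed.

\begin{lemma}\label{le:efron}
Given the data, an uncensored subject $i$ is the final holder of a re-sampled list with probability $w_i$.
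\end{lemma}

\begin{proof}
Let $q_i$ be the probability that subject $i$ is ever the holder. A holder censored at $c$ is succeeded by a uniform choice among the $r(c)$ subjects with $Y>c$, if there are any. Hence $q_i=q(Y_i)$, where
\[
q(t)=\frac1n+\sum_{j:\,\delta_j=0,\ Y_j<t}\frac{q_j}{r(Y_j)},\qquad t\le\max_jY_j.
\]
The function $q$ starts at $1/n$. As $t$ passes a censoring time $c$, it increases by $d(c)q(c)/r(c)$, so it is multiplied by $\{r(c)+d(c)\}/r(c)$. Thus $q(t)=1/\{n\widehat G(t)\}$. An uncensored holder is final, which proves the claim.
\end{proof}

\begin{lemma}\label{le:swap}
Assume (A.1). On a population list, $W_m$ has law $F$ for every $m$. The probability $e_m$ that the holder after $m$ entries is censored satisfies
\begin{equation}\label{eq:em}
e_m\le P(T>t)+P(Y<t)^m\qquad\text{for every }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $W_1$ has law $F$. Condition on the values of $(Y,\delta)$ for the first $m$ entries, which determine the holder. If the holder is uncensored, then $W_{m+1}=W_m$.

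Suppose the holder is censored at $c$. For this subject the conditioning says that $C=c$ and $T>c$, so $W_m$ has conditional law $F(\cdot\mid T>c)$ by (A.1). The next subject $(T',X',C')$ takes over on the event $\{T'>c,\ C'>c\}$, which is conditionally independent of $W_m$. Given this event, $(T',X')$ also has law $F(\cdot\mid T>c)$, again by (A.1). Thus $W_{m+1}$ and $W_m$ have the same law on this event and are equal off it. The first claim follows by induction.

The failure time of a censored holder exceeds all $m$ observed times. Hence either that failure time exceeds $t$, or all $m$ observed times are less than $t$. Since $W_m$ has law $F$, this gives \eqref{eq:em}.
\end{proof}

Now run relays on $k$ independently re-sampled lists. Let $Z^b$ be the pair of the final holder of list $b$ if that holder is uncensored, and a fresh draw from $\widetilde F$ otherwise. By Lemma~\ref{le:efron}, subject $i$ is selected with probability $w_i+(1-w)w_i/w=w_i/w$, where $w=\sum_jw_j$; if $w=0$, the fresh draw is always used. So these $Z^b$ have the joint law prescribed in Step 2.

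Let $D$ be the event that the first $m$ entries of the $k$ lists are $km$ different subjects. It is independent of the sample, and $P(D^c)\le(km)^2/(2n)$ by a union bound. Given $D$, these entries form $k$ independent population lists of length $m$. By Lemma~\ref{le:swap}, the pairs of their holders then have law $F^{\otimes k}$, and all $k$ holders are uncensored with probability at least $1-ke_m$. In that case their pairs are $Z^1,\dots,Z^k$. Therefore
\[
P\{(Z^1,\dots,Z^k)\in A\}\ge F^{\otimes k}(A)-ke_m-P(D^c).
\]
Applying this also to the complement of $A$, and using \eqref{eq:em}, gives \eqref{eq:tv}.

Since $P(Y\ge t)=P(T\ge t)G(t)$, condition (A.2) implies that $T$ lies in the interval $\cT=\{t\ge0:P(Y\ge t)>0\}$ almost surely. We can therefore choose $t\in\cT$ with $P(T>t)$ arbitrarily small. For this $t$ we have $P(Y<t)<1$, so letting $n\to\infty$ and then $m\to\infty$ in \eqref{eq:tv} completes the proof. \qed

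\subsection*{Proof of Theorem~\ref{th:cover}}

Take $\epsilon$ and $K$ as in (A.3). By Theorem~\ref{th:draws},
\[
P\{|U^b-S_0(Z^b)|>\epsilon\}\le P(Z^b\notin K)+o(1)\le\epsilon+o(1).
\]
This bound needs no independence between the fit and the draw. Hence $U^b-S_0(Z^b)\to0$ in probability, and by Theorem~\ref{th:draws} with $k=2$, the pair $(U^1,U^2)$ converges in law to two independent variables with distribution $H$. In the same way, the test score $V=\widehat S(Z_{n+1})$ satisfies $V-S_0(Z_{n+1})\to0$ in probability.

Let $u$ be a continuity point of $H$. Put $H_B(u)=B^{-1}\sum_bI(U^b\le u)$ and $\xi_b=I(U^b\le u)-H(u)$. The $\xi_b$ are exchangeable and bounded by one, so
\[
E\{H_B(u)-H(u)\}^2\le B^{-1}+|E(\xi_1\xi_2)|\to0.
\]
Also, $I(V\le u)-I\{S_0(Z_{n+1})\le u\}\to0$ in $L^1$, and $Z_{n+1}$ is independent of $\cF_n$. Thus
\begin{equation}\label{eq:both}
H_B(u)\to H(u)\quad\text{and}\quad P(V\le u\mid\cF_n)\to H(u)\qquad\text{in probability}.
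\end{equation}

Let $Q$ be the order statistic of rank $j$, where $j/B\to\gamma$ and $\gamma$ is as in (A.4). Given $\epsilon>0$, take continuity points $u$ just below the smallest $\gamma$-quantile and $u'$ just above the largest. By (A.4) they can be chosen so that
\[
\gamma-\epsilon<H(u)<\gamma<H(u')<\gamma+\epsilon.
\]
By \eqref{eq:both}, with probability tending to one we have $H_B(u)<j/B<H_B(u')$. Then $u<Q\le u'$, and
\[
P(V\le u\mid\cF_n)\le P(V<Q\mid\cF_n)\le P(V\le Q\mid\cF_n)\le P(V\le u'\mid\cF_n).
\]
By \eqref{eq:both} again, and since $\epsilon$ is arbitrary, both middle terms tend to $\gamma$ in probability. This proves the one-sided statement. Taking $Q=R$ and $Q=L$ gives
\[
P(L\le V\le R\mid\cF_n)=P(V\le R\mid\cF_n)-P(V<L\mid\cF_n)\to1-\alpha
\]
in probability, and likewise with strict inequalities. Bounded convergence gives the unconditional statement. \qed

\subsection*{Proof of Proposition~\ref{pr:models}}

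Let $\Pn$ be the empirical measure of either the data or the bootstrap sample. In both cases $\Pn f\to Ef$ in $L^1$ for every integrable $f$. For bounded $f$ the variance is $O(1/n)$, and the general case follows by truncation because $E\Pn|f|=E|f|$. We use one standard fact \citep[Theorem 2.7]{nm}. If random concave functions on an open convex subset of Euclidean space converge pointwise in probability to a finite function with a unique maximiser, then their maximisers exist with probability tending to one and converge to it in probability.

(a) Write $S(t\mid x;\theta)=\Psi(a\log t-xb)$, where $\theta=(a,b)$, $a>0$, and $x$ includes an intercept. Here $\Psi$ is the standard normal or extreme value survival function, with density $\psi$. Up to a term free of $\theta$, the average log-likelihood is
\[
\Pn\big[\delta\{\log a+\log\psi(a\log Y-Xb)\}+(1-\delta)\log\Psi(a\log Y-Xb)\big].
\]
It is concave because $\psi$ and $\Psi$ are log-concave. Both estimates therefore converge to the population maximiser, and \eqref{eq:K} gives (A.3). Since $S_0(t\mid x)$ is strictly decreasing in $t$ and $T$ given $X$ has no atoms, $H$ is continuous.

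(b) Put $s(t,\beta)=E\{I(Y\ge t)e^{X\beta}\}$ and
\begin{equation}\label{eq:cox}
M(\beta)=E\bigg[\delta\bigg\{X\beta-\log\frac{s(Y,\beta)}{s(Y,0)}\bigg\}\bigg].
\end{equation}
Define $s_n$ and $M_n$ in the same way from $\Pn$. The function $M_n$ is concave, and $nM_n$ is the log partial likelihood up to a constant. For fixed $\beta$, monotonicity in $t$ gives $\sup_t|s_n(t,\beta)-s(t,\beta)|\to0$ in probability, by the finite-grid argument of the Glivenko--Cantelli theorem.

The logarithm in $M_n$ thus converges uniformly on $[0,\tau]$ for each $\tau\in\cT$, and it is always bounded in absolute value by $|\beta|\sup|X|$. The failures after $\tau$ have limiting mass at most $P(T>\tau)$, which can be made arbitrarily small. Hence $M_n(\beta)\to M(\beta)$, and the estimate $\beta_n$ tends to the maximiser $\beta_0$, both in probability.

Since $X$ is bounded, $s_n(\cdot,\beta_n)\to s(\cdot,\beta_0)$ uniformly in probability. By the same grid argument, the Breslow estimator satisfies
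\[
\Pn\frac{\delta I(Y\le t)}{s_n(Y,\beta_n)}\longrightarrow
\Lambda_0(t)=E\frac{G(T)I(T\le t)}{s(T,\beta_0)}
\]
uniformly on $[0,\tau]$, in probability. This gives (A.3) with $S_0(t\mid x)=\exp\{-\Lambda_0(t)e^{x\beta_0}\}$ and with $K$ the product of $[0,\tau]$ and the support of $X$.

On $\cT$, the function $\Lambda_0$ is finite and has a positive density with respect to the law of $T$. So $T$ almost surely avoids the countably many intervals on which $\Lambda_0$ is constant. Outside these intervals, each equation $S_0(t\mid x)=u$ has at most one solution $t\in\cT$. Since $T$ given $X$ has no atoms, $H$ is continuous. \qed

\subsection*{Proof of Theorem~\ref{th:dep}}

The proof of Theorem~\ref{th:cover} uses (A.1) and (A.2) only through the convergence of $(Z^1,Z^2)$ to $F^{\otimes2}$ in total variation, so it suffices to prove this convergence. Put $v_i=\delta_i/G(T_i\mid X_i)$. Then $E(v_i\mid Z_i)=1$, and the mean $\bar v$ tends to one in probability. By \eqref{eq:weights}, the normalised estimated weights differ from $v_i/(n\bar v)$ by $o_P(1)$ in $\ell^1$. Using the latter weights thus changes the law of two draws by $o(1)$ in total variation.

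With these weights, keep only the pairs of distinct subjects and put $\rho_n=\min\{1,(1-1/n)/\bar v^2\}$. By symmetry,
\[
P\{(Z^1,Z^2)\in A\}\ge E\big[\rho_nv_1v_2I\{(Z_1,Z_2)\in A\}\big]
\ge F^{\otimes2}(A)-E\{(1-\rho_n)v_1v_2\}.
\]
The last expectation does not involve $A$, and it tends to zero by dominated convergence. Taking complements finishes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:limited}}

Let $p=P(T\in\cT)$. An uncensored holder has its failure time in $\cT$ almost surely, so Lemma~\ref{le:swap} gives $1-e_m\le p$. Since $\inf_{t\in\cT}P(T>t)=1-p$, the bound \eqref{eq:em} then gives $1-e_m\to p$.

Let $\partial$ be an extra symbol. Put $\phi(t,x)=(t,x)$ for $t\in\cT$, and $\phi(t,x)=\partial$ otherwise. Define the output $O$ of a re-sampled list to be the pair of its final holder if that holder is uncensored, and $\partial$ otherwise. Repeated entries never take over, and deleting them leaves the $n$ subjects in random order, which is a population list. Hence $P(O\ne\partial)=1-e_n\le p$.

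Fix $m$ and let $n\to\infty$. The event that the holder after $m$ entries is uncensored has probability $1-e_m+o(1)$, and on it $O=\phi(W_m)\ne\partial$. Each of the events $\{O\ne\partial\}$ and $\{\phi(W_m)\ne\partial\}$ has probability at most $p+o(1)$. Therefore
\[
\limsup_{n\to\infty}P\{O\ne\phi(W_m)\}\le2\{p-(1-e_m)\},
\]
which tends to zero as $m\to\infty$. Conditioning on distinct entries as in the proof of Theorem~\ref{th:draws}, we find that the outputs of any fixed number $N$ of relays converge in total variation to $N$ independent copies of $\phi(Z)$.

By Lemma~\ref{le:efron}, the required draws can be generated by running relays in succession and keeping the outputs whose time lies in $J$. Among $N$ independent copies of $\phi(Z)$, at least two are kept with probability tending to one as $N\to\infty$, and the first two kept are independent with law $F(\cdot\mid T\in J)$. So $(Z^1,Z^2)$ converges in total variation to two independent draws from this law. The proof of Theorem~\ref{th:cover} now applies with $F(\cdot\mid T\in J)$ in place of $F$. \qed

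\end{document}
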